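\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\bW}{\mathbf W}
\newcommand{\bV}{\mathbf V}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\dM}{d_{\mathrm{MCA}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{A Short Proof of the\\ Universal Discrete Denoising Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
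A picture may survive only in a few copies, each spoiled by its own unknown noise. N\"otzel and Winter's universal denoising theorem says that three copies, made by invertible memoryless channels, suffice to restore it asymptotically as well as if the channels were known, up to a renaming of the colours.

We give a short, self-contained proof. Among all models that fit the data, our denoiser takes one whose channels have the largest product of absolute determinants. The analysis then consists of a variance bound, a convergent subsequence and a rank count. It needs neither an imported theorem on tensor decompositions nor the continuity of an inverse map. We include the converse and pictures with missing colours, and we correct the formula for the optimal distortion when the distortion measure is not invariant under permutations. The same argument holds uniformly over all pictures, as N\"otzel and Winter conjectured.
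\end{abstract}

\section{Introduction}

Suppose that a picture $x^n=x_1\ldots x_n$, with pixels in a set $\cX$ of $L$ colours, has been lost, and that $K$ noisy copies of it remain. The $j$-th copy was made by a memoryless channel $W_j$, of which we know only that its matrix is invertible. Writing $y_i=(y_{i1},\ldots,y_{iK})$ for the $K$ versions of the $i$-th pixel, we observe $y^n=y_1\ldots y_n$ with probability
\begin{equation}\label{eq:law}
  \PP(y^n|x^n)=\prod_{i=1}^n\prod_{j=1}^K w_j(y_{ij}|x_i).
\end{equation}
The main theorem of N\"otzel and Winter \cite[Thm.~7]{NW} states that, for $K\geq3$, not knowing the channels costs nothing asymptotically, provided that the colours may be renamed. Their algorithm UDDA finds the colour distribution and channels that best fit the observed frequencies, and then decodes each pixel as if this fit were the truth.

Their proof shows that the fitted parameters approach the true ones. This is more than the theorem needs, and it is not always possible, since the response of a channel to a colour that never occurs cannot be learned. A best fit can even be misleading.

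\begin{example}\label{ex:blank}
Let $\cX=\{0,1\}$ and let the picture be blank, $x^n=0^n$. Let $W_1$ flip each bit with probability $1/4$, and let $W_2,W_3$ be noiseless. The following model fits the observed frequencies exactly: the first copy is the original, the first channel is noiseless, and the other two channels always output $0$. A denoiser that adopts this model returns the first copy. About a quarter of its pixels are wrong, although perfect recovery was possible.
\end{example}

The false model in this example has singular channels. This suggests the rule that we use: \emph{among all models that fit reasonably well, take the one with the largest determinant}. With high probability the true model is a competitor, so the winner's determinant is at least as large as the true one. Both models then lie in one compact set of nonsingular models, although the denoiser does not know which set this is. A subsequence argument reduces the theorem to the case of an exact fit, and that case is settled by comparing the ranks of two matrices.

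\section{Related work}

Universal discrete denoising was introduced for a known channel in \cite{DUDE}, and studied under channel uncertainty in \cite{GSW}. The problem treated here, the theorem, and the plan of fitting a model and then decoding pixelwise are taken from \cite{NW}. The proof there imports the uniqueness theorem of N\"otzel and Swetly \cite[Thm.~1]{NS}. It adds a telescoping estimate, the continuity of an inverse map and a perturbation bound for decoders \cite[Lemmas 14--16]{NW}, and it uses one concentration bound for fitting and another for decoding. Our direct part uses one lemma, proved in full, and one concentration bound. Moreover, the imported theorem assumes that every colour has positive probability, and \cite{NW} gives no converse argument for denoisers that act on the whole string. Both points are covered below.

In statistics, \eqref{eq:law} is the model of Dawid and Skene \cite{DS}. Moment matching followed by Bayes decoding is analysed for it in \cite{TPG}, again with identifiability quoted from the tensor literature. Frey, Manton and Zhu \cite{FMZ} obtain vanishing regret for countable identifiable families of i.i.d.\ sources and channels. Their bound for continuous families and bounded loss does not give vanishing regret. We know of no other proof of the theorem of \cite{NW}.

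The tools that we combine are not new. For distributions of full support, Lemma~\ref{lem:rank} is a case of the uniqueness theorems of Jennrich and Harshman \cite{Harshman} and of Kruskal \cite{Kruskal}. It is usually proved by simultaneous diagonalisation, as in \cite{Rhodes}. Our rank count is the idea behind the tridecompositional uniqueness theorem of Elby and Bub \cite{EB}; see also Kirkpatrick \cite{Kirk}. The matrices $V_j^{-1}W_j$ with unit column sums appear in \cite{NS}. Optimising a functional over a neighbourhood of the empirical distribution is Donoho's device \cite{Donoho}. Determinant criteria have been used for identifiability in crowdsourcing \cite{INF}, and subsequence arguments are customary for minimum distance estimators \cite{Wolf}. Our contribution is the observation that the determinant rule makes parameter recovery unnecessary, and so gives the whole theorem, and its uniform version, by one short argument.

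\section{Definitions}

\subsection{Notation}

Put $\cY:=\cX^K$. We write $S_\cX$ for the permutations of $\cX$, $\cP(\cX)$ for the distributions on $\cX$, $\{e_x\}$ for the standard basis of $\mathbb R^\cX$, and $\|\cdot\|$ for the $1$-norm. The \emph{type} of a string is its empirical distribution, and the type of $x^n$ is denoted $p_{x^n}$. A channel $W$ on $\cX$ is the matrix with columns $We_x=w(\cdot|x)$. The invertible channels form the set $C_0(\cX,\cX)$.

A \emph{system} $S=(p,\bW)$ consists of $p\in\cP(\cX)$ and channels $\bW=(W_1,\ldots,W_K)$, invertible or not. The systems form a compact set. The joint distribution, output distribution and \emph{volume} of $S$ are
\begin{align}
  J_S(x,y)&:=p(x)\prod_{j=1}^K w_j(y_j|x),\\
  q_S(y)&:=\sum_{x} J_S(x,y),\\
  \vol(S)=\vol(\bW)&:=\prod_{j=1}^K|\det W_j|,
\end{align}
where $x\in\cX$ and $y=(y_1,\ldots,y_K)\in\cY$. All three are continuous in $S$.

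\subsection{Definition of Resolution}

Fix an arbitrary distortion measure $d:\cX\times\cX\to\mathbb R_{\geq0}$. As in \cite{NW}, the \emph{loss} of an estimate $\hat x^n$ is
\begin{equation}\label{eq:loss}
  \ell(\hat x^n,x^n):=\min_{\tau\in S_\cX}\frac1n\sum_{i=1}^n d\bigl(\hat x_i,\tau(x_i)\bigr).
\end{equation}

\begin{definition}[Resolution, universality]\label{def:res}
A sequence of maps $C_n:\cY^n\to\cX^n$ \emph{achieves} $D\geq0$ on $(p,\bW)$ if
\[
  \PP\bigl(\ell(C_n(Y^n),x^n)>D\bigm| x^n\bigr)\longrightarrow0
\]
for every sequence of strings with $p_{x^n}\to p$. The \emph{resolution} $\cR(p,\bW)$ is the infimum of all achievable $D$. The sequence $(C_n)$ is \emph{universal} on a set of channel tuples if it achieves every $D>\cR(p,\bW)$, for every $p$ and every $\bW$ in the set.
\end{definition}

This is \cite[Def.~3]{NW}, read as in the proof given there. Universality refers to all $D>\cR$, and the speed of convergence may depend on the sequence $(x^n)$. The latter is necessary. Any one string can be inserted into a sequence without changing the limiting type, so a common threshold for all sequences would make $\cR$ independent of $p$, contrary to \cite[Example~4]{NW}.

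\begin{definition}[Minimal clairvoyant ambiguous distortion]\label{def:mca}
For a distribution $J$ on $\cX\times\cY$ and a map $g:\cY\to\cX$, let
\begin{equation}\label{eq:rho}
  \rho(J,g):=\min_{\tau\in S_\cX}\sum_{x,y}J(x,y)\,d\bigl(g(y),\tau(x)\bigr).
\end{equation}
Set $\dM(S):=\min_g\rho(J_S,g)$. A minimising $g$ is an \emph{MCA decoder} for $S$.
\end{definition}

Being minima of finitely many continuous functions, $\rho(\cdot,g)$ and $\dM$ are continuous. Also, $\rho(J,g)$ does not change when the letters $x$ in $J$ are permuted.

\begin{remark}\label{rem:formula}
In \cite[Def.~6]{NW} the permutation only reindexes the decoding sets, so the formula printed there equals $\min_g\EE\,d(X,g(Y))$ with $(X,Y)\sim J_S$. This agrees with Definition~\ref{def:mca} whenever $d(\tau(a),\tau(b))=d(a,b)$ for all $a,b,\tau$, in particular for the Hamming metric. For other $d$ it can differ from the resolution (Example~\ref{ex:metric}). We have therefore placed $\tau$ where it stands in \eqref{eq:loss}. Theorem~\ref{thm:main} determines $\cR$ for every $d$, so it yields the printed equality in every case in which that equality is true.
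\end{remark}

\section{Main results}

\subsection{The universal discrete denoising algorithm}

\begin{theorem}[{cf.\ \cite[Thm.~7]{NW}}]\label{thm:main}
Let $K\geq3$. For every distortion measure $d$, every $\bW\in C_0(\cX,\cX)^K$ and every $p\in\cP(\cX)$,
\begin{equation}
  \cR(p,\bW)=\dM(p,\bW).
\end{equation}
Algorithm~\ref{alg} is universal on $C_0(\cX,\cX)^K$.
\end{theorem}

\begin{algorithm}[UDDA with maximal volume]\label{alg}
On input $y^n\in\cY^n$:
\begin{enumerate}
\item Compute the type $\hat q$ of $y^n$.
\item Among the systems $S'$ with $\|q_{S'}-\hat q\|\leq n^{-1/4}$, called \emph{candidates}, choose one of maximal volume. If there is no candidate, choose any system.
\item Take an MCA decoder $g$ for the chosen system, and output $g(y_1)\ldots g(y_n)$.
\end{enumerate}
\end{algorithm}

The candidates form a compact set, so the maximum in step 2 is attained. Ties are broken by any fixed rule.

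In \cite{NW}, the system is instead chosen to minimise $\|q_{S'}-\hat q\|$. By Example~\ref{ex:blank}, an arbitrary minimiser will not do for every $p$. When all colours have positive probability, our proof covers that rule as well (see the Appendix).

\begin{proposition}\label{prop:original}
In the setting of Theorem~\ref{thm:main}, let $p$ have full support. Replace step 2 by any choice of $S'$ that minimises $\|q_{S'}-\hat q\|$ to within $1/n$. The resulting algorithm achieves every $D>\dM(p,\bW)$ on $(p,\bW)$.
\end{proposition}

\subsection{Uniform universality}

N\"otzel and Winter also ask for a single length $N(\bW,\eps)$ beyond which a denoiser performs optimally, up to $\eps$, on every picture. They treat binary symmetric channels with a separate algorithm \cite[Thm.~12]{NW}, and conjecture the general case in their conclusions. With each picture judged by the resolution at its own type, Algorithm~\ref{alg} has this property.

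\begin{theorem}\label{thm:uniform}
Fix $\cX$, $d$ and $K\geq3$, and let $(C_n)$ be Algorithm~\ref{alg}. For all $\eta,\eps>0$ there is an $N$ such that
\[
  \PP\bigl(\ell(C_n(Y^n),x^n)>\dM(p_{x^n},\bW)+\eps\bigm|x^n\bigr)
  \leq \frac{L^{K+1}}{n^{1/4}}
\]
for all $n\geq N$, all $x^n\in\cX^n$ and all $\bW$ with $\vol(\bW)\geq\eta$.
\end{theorem}

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $S_n:=(p_{x^n},\bW)$, and let $\hat J_n$ be the type of the string of pairs $(x_i,y_i)$. Call $y^n$ \emph{typical} if
\[
  \|\hat J_n-J_{S_n}\|\leq n^{-1/4}.
\]
Each of the $L^{K+1}$ entries of $\hat J_n$ is an average of $n$ independent indicators. Its mean is the corresponding entry of $J_{S_n}$, and its variance is at most $1/n$. Hence $\EE\|\hat J_n-J_{S_n}\|\leq L^{K+1}n^{-1/2}$. By Markov's inequality, $Y^n$ is atypical with probability at most $L^{K+1}n^{-1/4}$.

Let $S_n'$ and $g_n$ be the system and decoder chosen by the algorithm. By \eqref{eq:loss} and \eqref{eq:rho}, the loss is exactly $\rho(\hat J_n,g_n)$, however $g_n$ depends on the data. If the theorem fails, then for infinitely many $n$ there are channels of volume at least $\eta$, a string $x^n$ and a typical $y^n$ such that
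\begin{equation}\label{eq:bad}
  \rho(\hat J_n,g_n)-\dM(S_n)>\eps.
\end{equation}
Taking marginals in the definition of typicality shows that $S_n$ is a candidate. Therefore
\[
  \vol(S_n')\geq\vol(S_n)\geq\eta,\qquad
  \|q_{S_n'}-q_{S_n}\|\leq2n^{-1/4}.
\]
Pass to a subsequence on which $S_n\to S$, $S_n'\to S'$, and $g_n=g$ is constant. Then $\hat J_n\to J_S$, both limit systems have positive volume, and $q_S=q_{S'}$. By Lemma~\ref{lem:rank} below, $J_S$ and $J_{S'}$ differ only by a permutation of the letters $x$, so $\rho(J_S,\cdot)=\rho(J_{S'},\cdot)$. The left side of \eqref{eq:bad} thus tends to
\begin{align*}
  \rho(J_S,g)-\dM(S)&=\rho(J_{S'},g)-\dM(S')\\
  &=\lim_n\bigl[\rho(J_{S_n'},g_n)-\dM(S_n')\bigr].
\end{align*}
Every term of the last sequence is $0$ by the choice of $g_n$. This contradicts \eqref{eq:bad}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $S=(p,\bW)$. By Theorem~\ref{thm:uniform} with $\eta=\vol(\bW)$ and the continuity of $\dM$, Algorithm~\ref{alg} achieves every $D>\dM(S)$. It remains to show that no sequence $(C_n)$ achieves $D=\dM(S)-2\delta$ with $\delta>0$.

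Draw $(X_i,Y_i)$ independently from $J_S$, and set $\hat X^n:=C_n(Y^n)$ and $M:=\max d$. For fixed $\tau\in S_\cX$ let
\begin{align*}
  Z&:=\frac1n\sum_i d\bigl(\hat X_i,\tau(X_i)\bigr),\\
  B&:=\frac1n\sum_i\min_{a\in\cX}\EE\bigl[d(a,\tau(X_i))\bigm|Y_i\bigr].
\end{align*}
Given $Y^n$, the $\hat X_i$ are fixed and the $X_i$ are independent, the law of $X_i$ depending only on $Y_i$. So $Z$ has conditional mean at least $B$ and conditional variance at most $M^2/n$. In turn, $B$ has variance at most $M^2/n$ and mean
\[
  \min_g\EE\,d\bigl(g(Y_1),\tau(X_1)\bigr)\geq\dM(S).
\]
The event $Z\leq D$ forces $Z\leq B-\delta$ or $B\leq\dM(S)-\delta$. Chebyshev's inequality and a union bound over $\tau$ give
\[
  \PP\bigl(\ell(\hat X^n,X^n)\leq D\bigr)\leq \frac{2\,L!\,M^2}{n\delta^2}.
\]
Since also $\EE\|p_{X^n}-p\|\leq Ln^{-1/2}$, the function
\[
  F(x^n):=\|p_{x^n}-p\|+\PP\bigl(\ell(C_n(Y^n),x^n)\leq D\bigm|x^n\bigr)
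\]
satisfies $\EE F(X^n)\to0$. Choose strings with $F(x^n)\to0$. Their types tend to $p$, and their loss exceeds $D$ with probability tending to $1$. Hence $D$ is not achieved.
\end{proof}

Only the case of an exact fit is left. It is the one place where $K\geq3$ is used.

\begin{lemma}\label{lem:rank}
Let $K\geq3$, and let $S=(p,\bW)$ and $S'=(r,\bV)$ be systems of positive volume with $q_S=q_{S'}$. Then there is a $\sigma\in S_\cX$ such that $J_S(x,y)=J_{S'}(\sigma(x),y)$ for all $x,y$.
\end{lemma}

\begin{proof}
The hypothesis reads
\begin{equation}\label{eq:fit}
  \sum_x p(x)\bigotimes_{j=1}^K W_je_x=\sum_z r(z)\bigotimes_{j=1}^K V_je_z,
\end{equation}
and we have to match the summands. Put $A_j:=V_j^{-1}W_j$ and $b(x,z):=r(z)(W_1^{-1}V_1)_{xz}$. The columns of $A_j$ sum to $1$, because $W_j$ and $V_j$ both fix the all-ones row vector.

Apply $W_1^{-1}\otimes V_2^{-1}\otimes\cdots\otimes V_K^{-1}$ to \eqref{eq:fit}, and take the coefficient of $e_x$ in the first factor:
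\begin{equation}\label{eq:slice}
  p(x)\bigotimes_{j=2}^K A_je_x=\sum_z b(x,z)\,e_z^{\otimes(K-1)}.
\end{equation}
At least two factors remain. View both sides as matrices, with rows indexed by the factor $j=2$ and columns by the others. The left side has rank one if $p(x)>0$, and vanishes otherwise. The rank of the right side is the number of $z$ with $b(x,z)\neq0$. Thus $b(x,\cdot)=0$ if $p(x)=0$, and otherwise $b(x,\cdot)$ is nonzero at a single letter $\sigma(x)$.

Let $p(x)>0$. Summing all entries in \eqref{eq:slice} gives $b(x,\sigma(x))=p(x)$. Summing over all factors but the $j$-th then gives $A_je_x=e_{\sigma(x)}$, that is,
\begin{equation}\label{eq:others}
  W_je_x=V_je_{\sigma(x)}\qquad(j\geq2,\ p(x)>0).
\end{equation}
The columns of $W_2$ are distinct, so $\sigma$ is injective on the support of $p$. Extend it to a permutation of $\cX$. For every $x$, column $\sigma(x)$ of the matrix $b$ is now $p(x)e_x$. Multiplying it by $W_1$ yields
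\begin{equation}\label{eq:first}
  p(x)\,W_1e_x=r(\sigma(x))\,V_1e_{\sigma(x)}.
\end{equation}
If $p(x)>0$, the summands $x$ and $\sigma(x)$ of \eqref{eq:fit} agree by \eqref{eq:others} and \eqref{eq:first}. If $p(x)=0$, both vanish by \eqref{eq:first}.
\end{proof}

\section{Conclusions}

Universal denoising from three copies rests on two facts. The loss of a pixelwise decoder depends only on the joint type of picture and copies. And for invertible channels, the distribution of the copies determines the joint distribution up to the names of the colours. Choosing the fit of maximal volume keeps the channels invertible in the limit, so rare, missing and equally frequent colours need no separate treatment. Our argument gives no explicit value for $N$ in Theorem~\ref{thm:uniform}, and we make no claim about the cost of the optimisation in step 2.

\section*{Appendix A: Additional Proofs}

Nothing here is needed for Theorems~\ref{thm:main} and~\ref{thm:uniform}.

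\begin{proof}[Proof of Proposition~\ref{prop:original}]
Fix $\bW$, strings with $p_{x^n}\to p$, and $\eps>0$. As before, it suffices to rule out that \eqref{eq:bad} holds with typical $y^n$ for infinitely many $n$. For such $y^n$ the new rule gives $\|q_{S_n'}-q_{S_n}\|\leq2n^{-1/4}+1/n$. So any subsequential limit $S'=(r,\bV)$ of $S_n'$ has the same output distribution as $S=(p,\bW)$. Its marginal on the copies $1$ and $j\geq2$ is the matrix
\[
  V_1\diag(r)V_j^{T}=W_1\diag(p)W_j^{T}.
\]
The right side is invertible, hence so are all the $V_j$. Thus $S'$ has positive volume, and the proof of Theorem~\ref{thm:uniform} concludes unchanged.
\end{proof}

The minimisation in \cite[Def.~9]{NW} is restricted to positive, decreasingly ordered $r$. Such systems are dense up to a renaming of the colours, so the infimum is the same and Proposition~\ref{prop:original} applies to it.

The next example shows that the correction in Remark~\ref{rem:formula} is needed, even when $d$ is a metric.

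\begin{example}\label{ex:metric}
On $\cX=\{0,1,2\}$ take the metric with $d(0,1)=1$ and $d(0,2)=d(1,2)=2$. Let $p$ be uniform on $\{1,2\}$, and let the channels be invertible with positive entries. For $S=(p,\bW)$ we have
\[
  \beta:=\sum_y\min\{J_S(1,y),J_S(2,y)\}>0.
\]
In $\EE\,d(X,g(Y))$ the output $0$ is never better than the output $1$, so the formula of \cite[Def.~6]{NW} gives $2\beta$. Now guess the likelier of the colours $1$ and $2$, but write $0$ in place of $2$. Taking for $\tau$ in \eqref{eq:loss} the transposition of $0$ and $2$, the law of large numbers shows that this decoder achieves every $D>\beta$. Hence $\cR(p,\bW)\leq\beta<2\beta$.
\end{example}

\end{document}
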